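# The Price of Permanence for Dominating Sets on Dynamic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A permanent dominating set of a temporal graph dominates each of its $\tau$ snapshots. We ask how far this problem can be from its linear relaxation when each snapshot, taken alone, is close to its own. Suppose that every snapshot has hereditary integrality gap at most $\rho$, meaning gap at most $\rho$ for all node costs and all subfamilies of its non-redundant domination constraints. For every fixed $\rho\ge1$, we prove that the worst-case integrality gap of the permanent problem is $\lfloor 2\rho\rfloor\ln\tau\pm O(\ln\ln\tau)$. The leading constant is thus an integer, which jumps at the multiples of $1/2$. The upper bound does not depend on the number $n$ of nodes. A randomized algorithm attains it in expectation, in expected time polynomial in $n$ and $\tau$. The lower bound holds with unit costs. For disk graph snapshots and for strongly chordal snapshots, the worst-case gap is $\ln\tau\pm O(\ln\ln\tau)$.

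**Keywords:** Permanent dominating set · Hereditary integrality gap · Approximation algorithm · Temporal graph

## 1 Introduction

A network whose links change predictably can be described by a sequence of $\tau$ static graphs, its *snapshots*, on a common set of $n$ nodes. A *permanent dominating set* [6] is one set of nodes that dominates every snapshot. Such a set can relay information to the whole network throughout its lifetime without ever being replaced.

Mandal and Gupta [17] compare two ways of finding one. Their greedy algorithm treats all snapshots together and has ratio about $\ln(n\tau)$. Their naive baseline solves each snapshot separately and takes the union. The baseline can exploit structure in the snapshots: if the linear program (LP) of each can be rounded with loss $\rho$, it loses at most $\rho\tau$, however large the network is. So one guarantee grows with the number of nodes and the other is linear in the lifetime. This suggests a question. *If all we know is that each snapshot rounds well, how well does the permanent problem round?*

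We measure a snapshot by its *hereditary gap*, the largest integrality gap over all node costs and all subfamilies of its non-redundant constraints. The *price of permanence* $\Gamma(\rho,\tau)$ is the worst integrality gap of the permanent problem over $\tau$ snapshots of hereditary gap at most $\rho$. In this paper, we show that for every fixed $\rho\ge1$,

$$\Gamma(\rho,\tau)=\lfloor2\rho\rfloor\ln\tau\pm O(\ln\ln\tau)\qquad(\tau\to\infty).$$

Snapshots with no gap at all can therefore cost $2\ln\tau$. Raising their gap to $1.49$ changes nothing to first order, while at $1.5$ the price becomes $3\ln\tau$. A randomized rounding algorithm attains the upper bound in expectation. It needs neither $\rho$ nor a rounding procedure for the snapshots. The lower bound concerns the LP and is not a hardness result.

The floor comes from a structural fact. Under the hypothesis, every constraint with at most $m$ nodes splits into at most $\lfloor2\rho\rfloor$ pieces, drawn from lists of $m^{O(1)}$ pieces per node. The proof uses nothing specific to graphs. It also shows, for example, that a covering matrix made by stacking $\tau$ totally unimodular $0/1$ matrices has gap at most $2\ln\tau+O(\ln\ln\tau)$.

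Section 2 reviews earlier work and Section 3 fixes the model. Section 4 proves the lower bound, describes the algorithm, and analyses it under a sparsity condition called thinness. Section 5 derives thinness from the hereditary gap, which completes the main theorem. Section 6 concludes.

## 2 Related Works

Permanent domination was defined in [6], and its approximation was studied in [17]. Davot et al. [11] use the factor-$\tau$ union of static solutions for a related reconfiguration problem. Hereditary integrality gaps appear as a hypothesis in work on partial covering [15], where the whole set system is assumed to have a small gap. Here only its parts are. The analogous question for the hereditary discrepancy of a union was treated by Matoušek [18].

The closest algorithmic work is the quasi-uniform sampling of Varadarajan [21] and Chan et al. [7]. It yields $O(\log\tau)$ when, on every node subset, each snapshot has only linearly many small constraints. A bounded hereditary gap does not imply this. The edges of a complete bipartite graph, viewed as constraints, have hereditary gap 1 and are quadratic in number. Lemma 4 adapts the repeated halving of [7,21] to pieces of constraints. Rounding followed by repair is standard; see Srinivasan [20].

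Lovász proved that covering $k$-partite $k$-uniform hypergraphs has gap at most $k/2$, and Aharoni et al. [1] proved this tight. We use their threshold rounding and the graded fractional values of their example. Theorem 4 shows that a gap close to $k/2$ occurs inside *every* $k$-uniform hypergraph with sufficiently small relative codegrees, however irregular. It is similar in spirit to Alon's theorem on choice numbers [2] and to the $\varepsilon$-net bound of Hoshen and Samotij [14] for almost regular linear hypergraphs. Pálvölgyi [19] bounds weighted gaps, up to a constant factor, by hereditary colourability. His proof takes a union bound at each weight scale, as does Lemma 7.

To our knowledge, no bound independent of $n$ and sublinear in $\tau$ has been published for $\Gamma(\rho,\tau)$, even for $\rho=1$.

## 3 System Model and Assumptions

A temporal graph $G$ is a sequence $G_1,\dots,G_\tau$ of undirected graphs on a set $V$ of $n$ nodes, all known in advance. Node $v$ has cost $c_v\ge0$. For a vector $x$ we write $x(S)=\sum_{v\in S}x_v$, and $a^+=\max(a,0)$.

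A *system* $H$ is a family of nonempty subsets of $V$, called *constraints*. A *cover* is a set meeting every constraint. A *fractional cover* is a vector $x\ge0$ with $x(S)\ge1$ for all $S\in H$. The *trace* $H|_U$ consists of the nonempty sets $S\cap U$ with $S\in H$.

Let $H_t$ consist of the inclusion-minimal closed neighbourhoods of $G_t$. The other closed neighbourhoods give redundant constraints. Permanent dominating sets are exactly the covers of $H_1\cup\dots\cup H_\tau$. Let $OPT(G)$ and $LP(G)$ be the least costs of a cover and of a fractional cover of this union.

**Definition 1.** ***Hereditary gap:*** *$\rho(H)$ is the least $\rho\ge1$ such that, for all nonnegative costs, every subfamily of $H$ has a cover costing at most $\rho$ times its cheapest fractional cover. The hereditary gap of $G_t$ is $\rho(H_t)$.*

**Definition 2.** ***Price of permanence:*** *$\Gamma(\rho,\tau)$ is the supremum of $OPT(G)/LP(G)$ over all temporal graphs of lifetime $\tau$ with $\rho(H_t)\le\rho$ for every $t$, and all costs with $LP(G)>0$.*

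By the minimax theorem, as in [5], $\rho(H)\le\rho$ holds if and only if, for every subfamily and every fractional cover $x$ of it, that subfamily has a random cover $D$ with

$$\Pr[v\in D]\le\rho x_v\quad\text{for all }v. \tag{1}$$

Such a cover avoids the nodes with $x_v=0$. Hence $\rho(H|_U)\le\rho(H)$.

## 4 Finding Permanent Dominating Set by Rounding

We first show what no rounding can achieve. Fix an integer $f\ge2$. For large $\tau$, put

$$b=\lceil\ln^2\tau\rceil,\qquad \beta=\ln\tau-2\ln\ln\tau,\qquad m=\lfloor(f\tau-1)\beta\rfloor .$$

Take a set $X$ of $f\tau b$ nodes, forming a clique at all times. For each $a\in[\tau]^f$, add $m+1$ *clients of kind $a$*. At each timestep, independently, partition $X$ uniformly at random into *blocks* $B_{i,j}$ of size $b$, where $i\in[f]$ and $j\in[\tau]$. We call $i$ the *layer* of the block. At that timestep, a client of kind $a$ is adjacent exactly to $B_{1,a_1}\cup\dots\cup B_{f,a_f}$.

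**Lemma 1.** *Every snapshot of this temporal graph has hereditary gap at most $f/2$.*

*Proof.* The minimal closed neighbourhoods are those of the clients. Let $x$ be a fractional cover of some of them.

There are random thresholds $\theta_1,\dots,\theta_f$, each uniform on $[0,2/f]$, whose sum is always 1. To obtain them, split $[f]$ into pairs and at most one triple. Take $u$ uniform on $[0,1]$ and $u'=u+\frac12 \bmod 1$. Use $(u,1-u)$ on each pair and $(u,u',\frac32-u-u')$ on the triple, and multiply by $2/f$.

From each block $B$ of layer $i$ with $x(B)\ge\theta_i$, select one node with probability proportional to $x$. A node $v\in X$ is selected with probability at most $fx_v/2$. Then add each client $z$ whose constraint is in the subfamily and is still unmet. If its blocks are $B_1,\dots,B_f$, this requires $\theta_i>x(B_i)$ for all $i$, so

$$x(B_1)<\theta_1<1-\sum_{i>1}x(B_i)\le x(B_1)+x_z .$$

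This has probability at most $fx_z/2$, which gives (1). □

**Theorem 1.** *For every integer $f\ge2$ and all large $\tau$, $\Gamma(f/2,\tau)\ge f\ln\tau-2f\ln\ln\tau-1$, even with unit costs.*

*Proof.* Giving value $1/(fb)$ to each node of $X$ shows that $LP(G)\le\tau$.

A permanent dominating set with at most $m$ nodes omits a client of every kind. So at every timestep it meets all blocks of some layer, and some $m$-subset of $X$ does the same.

Fix an $m$-subset $D$ of $X$. A given block misses $D$ with probability

$$\prod_{l=0}^{b-1}\Big(1-\frac m{|X|-l}\Big)\ge(1-\beta/b)^b\ge e^{-\beta-1}=\frac{\ln^2\tau}{e\tau}.$$

For a uniformly random subset of fixed size, increasing events on disjoint sets of coordinates hold together with probability at most the product of their probabilities [16]. Hence $D$ meets all blocks of a given layer with probability at most $\exp(-\ln^2\tau/e)$. It succeeds at all timesteps with probability at most $(f\exp(-\ln^2\tau/e))^\tau$.

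There are at most $(e|X|/m)^m=\exp(O(\tau\ln\tau\ln\ln\tau))$ choices of $D$. So for some choice of partitions none succeeds, and $OPT(G)\ge m+1>(f\tau-1)\beta$. Divide by $\tau$ and apply Lemma 1. □

We next describe the algorithm *RoundPDS*. It samples nodes at $\alpha$ times their LP values, solves the LP of the unmet constraints, and repeats. It tries every relevant $\alpha$ and keeps the best result.

**Algorithm 1.** RoundPDS($G$)

Input: A temporal graph $G$ with node costs $c$.
Output: A permanent dominating set.

```
 1: Best := the cover found by the weighted greedy algorithm
 2: for α := 1 to ⌈1 + ln(nτ)⌉ do
 3:     D := ∅
 4:     while some constraint misses D do
 5:         x := a cheapest fractional cover of the constraints missing D
 6:         add each v to D independently with probability min(1, α·x_v)
 7:     end while
 8:     if c(D) < c(Best) then Best := D
 9: end for
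10: return Best
```

**Theorem 2.** *RoundPDS returns a permanent dominating set in expected time polynomial in $n$, $\tau$ and the encoding length of the costs.*

*Proof.* The inner loop stops only at a cover. Each round meets any remaining constraint with probability at least $1-1/e$. There are at most $n\tau$ constraints, so each $\alpha$ takes $O(1+\ln(n\tau))$ rounds in expectation. □

The ratio depends on the following property. For weights $y_T$ on sets $T$, write $y(u,v)=\sum_{T\ni u,v}y_T$.

**Definition 3.** ***Thin system:*** *Let $k\ge2$ and $\Delta\ge1$. A system $H$ is $(k,\Delta)$-thin if the following holds for every $U\subseteq V$. Whenever nonnegative weights $y$ on the $k$-element members of $H|_U$ and $w$ on $U$ satisfy $y(u,v)\le w_u$ for all distinct $u,v\in U$, we have $\sum_Ty_T\le\Delta w(U)$.*

Subfamilies of a thin system are thin. In the next three lemmas, $H$ is $(k,\Delta)$-thin with $k=f+1$ and $f\ge1$. All hidden constants depend only on $f$ and $\Delta$.

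**Lemma 2.** *For every $U\subseteq V$ and integer $m\ge2$, there is a digraph on $U$ with out-degrees at most $3k^2\Delta m^{f}$ such that every $k$-subset of every $S\in H|_U$ with $|S|\le m$ spans an arc.*

*Proof.* Let $\mathcal T$ be the family of these $k$-subsets. For each $T\in\mathcal T$, fix such a set $S_T\supseteq T$. Consider the following LP, with a variable $z_{uv}\ge0$ for each ordered pair of distinct nodes:

$$\min\lambda\quad\text{subject to}\quad\sum_{u\ne v\in T}z_{uv}\ge1\ \ (T\in\mathcal T),\qquad\sum_vz_{uv}\le\lambda\ \ (u\in U).$$

Its dual maximizes $\sum_Ty_T$ over $y,w\ge0$ with $y(u,v)\le w_u$ and $w(U)=1$.

We bound the dual by the sampling method of Clarkson and Shor [10]. Put each node of $U$ in $U'$ independently with probability $1/m$, and keep $T$ if $S_T\cap U'=T$. Each $T$ is kept with probability at least $m^{-k}/3$. The kept sets belong to $H|_{U'}$, so their total weight is at most $\Delta w(U')$. Taking expectations gives $\sum_Ty_T\le3\Delta m^f$.

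Now take an optimal $z$, and let the arcs be the pairs with $z_{uv}\ge1/k^2$. □

**Lemma 3.** *There is a constant $C$ with the following property. For every $U\subseteq V$ and integer $m\ge2$, each $u\in U$ can be given a list $\mathcal P(u)$ of at most $m^C$ subsets of $U$ so that every $S\in H|_U$ with $|S|\le m$ is a disjoint union of at most $f$ sets from $\bigcup_{u\in S}\mathcal P(u)$.*

*Proof.* Suppose that $H$ shatters a set of size $r\ge k$. Apply thinness there with $y=1$ and $w=\binom{r-2}{k-2}$. This gives $\binom rk\le\Delta r\binom{r-2}{k-2}$, so $r\le d:=\lceil\Delta k^2\rceil$. By the Sauer–Shelah lemma, the constraints have at most $(|B|+1)^d$ distinct intersections with any set $B$.

In the digraph of Lemma 2, let $B(u)$ be the set of nodes reachable from $u$ by at most two arcs. Its size is $m^{O(1)}$. So the members of $H|_U$ of size at most $m$ have $m^{O(1)}$ distinct intersections with $B(u)$. Let $\mathcal L(u)$ contain one such member for each intersection.

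Chvátal and Lovász [9] proved that every digraph has an independent set from which every vertex is reachable by at most two arcs. Apply this to the digraph induced on $S$. The independent set $\{u_1,\dots,u_r\}$ has $r\le f$, by Lemma 2. Choose $S_j\in\mathcal L(u_j)$ agreeing with $S$ on $B(u_j)$. Then $S\subseteq S_1\cup\dots\cup S_r$, so $S$ is the disjoint union of the pieces

$$P_j=(S\cap S_j)\setminus(S_1\cup\dots\cup S_{j-1}).$$

The piece $P_j$ is determined by $S_j$ and the intersections of at most $f$ constraints with $S_j$. Each intersection has at most $(m+1)^d$ possibilities. Let $\mathcal P(u)$ contain all pieces obtainable in this way with $S_j\in\mathcal L(u)$. □

**Lemma 4.** *There is a constant $C'$ such that the following holds for all large $\alpha$. Let $x$ be a fractional cover of $H$, and let $R$ contain each $v$ independently with probability $1-e^{-\alpha x_v}$. Then $R$ can be coupled with a random set $A$ so that $R\cup A$ covers $H$ almost surely and*

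$$\Pr[u\in A]\le\alpha^{C'}e^{-\alpha/f}x_u\quad\text{for all }u.$$

*Proof.* Give each node $v$ an independent Poisson process of rate $x_v$. Let $K_j=2^j\alpha$, let $M_j(v)$ count the points of $v$ in $[0,K_j]$, and let $U_j$ be the support of $M_j$. We take $R=U_0$. Given $M_{j+1}$, the vector $M_j$ arises by keeping each point independently with probability $1/2$.

Let $J$ be least with $K:=K_J\ge\alpha^6$, so that $K<2\alpha^6$. Let $\mathcal P_{j,m}(u)$ be the lists of Lemma 3 for $U_j$ and $m$, chosen by a fixed rule. Put $u$ in $A$ in either of two cases.

- **Case 1:** For some $j\ge J$ and integer $m\ge K_j$, we have $u\in U_{j+1}$, and some $P\in\mathcal P_{j+1,m}(u)$ satisfies $M_{j+1}(P)\le m$ and $M_j(P)<\frac12M_{j+1}(P)-m^{2/3}/f$.
- **Case 2:** We have $u\in U_J$, and for some integer $m\ge K-8K^{2/3}$, some $P\in\mathcal P_{J,m}(u)$ satisfies $M_J(P)\ge m/f$ and $P\cap R=\emptyset$.

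Let $S\in H$ miss $A$. We claim that, almost surely,

$$M_j(S)\ge K_j-8K_j^{2/3}\quad\text{for all }j\ge J. \tag{2}$$

The variable $M_j(S)$ dominates a Poisson variable of mean $K_j$. By Chebyshev's inequality and the Borel–Cantelli lemma, (2) holds for all large $j$.

Suppose it holds for $j+1$, and let $m=M_{j+1}(S)$. Then $m\ge K_j$ and $|S\cap U_{j+1}|\le m$. Split $S\cap U_{j+1}$ by Lemma 3. No piece triggers Case 1, so

$$M_j(S)\ge\tfrac m2-m^{2/3}\ge K_j-5(2K_j)^{2/3}\ge K_j-8K_j^{2/3}.$$

The middle step uses that $m/2-m^{2/3}$ is increasing for $m\ge3$. This proves (2).

Now split $S\cap U_J$ with $m=M_J(S)$. Some piece has $M_J(P)\ge m/f$. It does not trigger Case 2, so it meets $R$. Thus $R\cup A$ is a cover.

It remains to bound the probabilities. We have $\Pr[u\in U_j]\le K_jx_u$. Conditioning on $M_{j+1}$ and using Hoeffding's inequality, Case 1 has probability at most

$$x_u\sum_{j\ge J}2K_j\sum_{m\ge K_j}m^Ce^{-2m^{1/3}/f^2}\le x_u\sum_{m\ge\alpha^6}4m^{C+1}e^{-2m^{1/3}/f^2}\le e^{-\alpha}x_u .$$

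Given $M_J$, each point survives to $M_0$ independently with probability $\alpha/K$. So Case 2 has probability at most

$$Kx_u\sum_{m\ge K(1-8/\alpha^2)}m^Ce^{-\alpha m/(fK)}=O(K^{C+2})\,e^{-\alpha/f}x_u,$$

where the sum is estimated over consecutive ranges of length $K$. Since $K<2\alpha^6$, the lemma follows. □

**Theorem 3.** *Fix an integer $f\ge1$ and $\Delta\ge1$. If every $H_t$ is $(f+1,\Delta)$-thin, the output of RoundPDS has expected cost at most $(f\ln\tau+O(\ln\ln\tau))\,LP(G)$ as $\tau\to\infty$, uniformly in $n$.*

*Proof.* Let $\alpha=\lceil f\ln\tau+f(C'+2)\ln\ln\tau\rceil$. For large $\tau$ we have $\tau\alpha^{C'}e^{-\alpha/f}\le1/\alpha$.

When each node lies in at most $r$ constraints, the greedy cover costs at most $1+\frac12+\dots+\frac1r$ times the LP value [8]. So Line 1 suffices if $\alpha>1+\ln(n\tau)$.

Otherwise the algorithm tries $\alpha$. Consider a round whose LP value is $\lambda$. Its sample has expected cost at most $\alpha\lambda$ and can be coupled to contain $R$. Apply Lemma 4 to the unmet constraints of each $H_t$, using the same Poisson processes for all $t$. The union of the $\tau$ sets $A$ covers everything that the sample misses, and its expected cost is at most $\lambda/\alpha$. Hence the next LP value has expectation at most $\lambda/\alpha$. The total expected cost is at most

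$$\alpha\sum_{r\ge0}\alpha^{-r}LP(G)\le(\alpha+2)\,LP(G).\qquad\square$$

### 4.1 Results for Particular Snapshots

**Corollary 1.** *For disk graph snapshots, and for strongly chordal snapshots, the worst-case integrality gap is $\ln\tau\pm O(\ln\ln\tau)$. RoundPDS attains the upper bound in expectation.*

*Proof.* In both classes, the two-element members of $H_t|_U$ form a graph with $O(|U|)$ edges. For disks this is the two-element case of the bound in [3]. For strongly chordal graphs it is a forest, since their closed neighbourhood matrices contain no incidence matrix of a cycle of length at least 3 [12].

The bound also applies to subsets of $U$, so this graph can be oriented with out-degrees at most a constant $\Delta$. Charging each $y_{\{u,v\}}$ to the tail of its edge shows $(2,\Delta)$-thinness. Theorem 3 applies with $f=1$.

For the lower bound, use the construction of Theorem 1 with $f=1$, but make each block together with its clients a separate clique. The estimates of $LP(G)$ and $OPT(G)$ are unchanged. Disjoint unions of cliques belong to both classes. □

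One could instead impose the hereditary gap on all closed neighbourhoods, including the redundant ones. This stronger hypothesis preserves every upper bound. The next lemma, which is not used later, shows that it also preserves Theorem 1, except possibly for $f=3$.

**Lemma 5.** *For $f=2$ and for $f\ge4$, the system of all closed neighbourhoods of a snapshot in Lemma 1 has hereditary gap at most $\rho=f/2$.*

*Proof.* Let $f=2$. A $0/1$ matrix containing no incidence matrix of an odd cycle has hereditary gap 1 [13]. Consider a cycle submatrix of order at least 3. It has no $2\times2$ all-ones submatrix.

A client row $N[z]$ of the cycle cannot use column $z$, since every other row containing $z$ contains $N[z]$. So a client row uses two columns of $X$, which excludes all rows $N[v]$ with $v\in X$. Thus the cycle has only client rows and $X$-columns, or only $X$-rows. In the latter case it has only client columns, since an $X$-column would be all ones. In both cases, nodes of one block are twins, so the nodes of $X$ on the cycle alternate between the two layers. The cycle is even.

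Let $f\ge4$. Covering blocks by adjacent clients has hereditary gap at most $\rho$. For even $f$, pair the layers into $f/2$ bipartite edge cover problems, each with gap 1. For odd $f$, use [8] and $1+\frac12+\dots+\frac1f\le f/2$.

Let $x$ be a fractional cover of a subfamily, and let $Z$ be the set of clients whose constraints it includes. Put $s=x(X)$, $\mu=\min(\{1\}\cup\{x_z:z\in Z\})$ and $p=\min(1,\rho\mu)$.

- With probability $p$, take $Z$. Then, with probability $\min(1,s)$, add one node of $X$ chosen proportionally to $x$. Otherwise cover the required blocks by clients, rounding $x/(1-s)$ with loss $\rho$.
- With probability $1-p$, round $(x-\mu\mathbf 1_Z)/(1-\mu)$ as in Lemma 1. Some client of $Z$ now has value 0, so a node of $X$ is selected and dominates $X$.

A client outside $Z$ is taken with probability at most $\rho x_z$, and a client in $Z$ with probability at most $\rho\mu+\rho(x_z-\mu)$. For $v\in X$, the probability is at most $x_v$ if $p=1$. Otherwise it is at most $\rho x_v\big(\mu+\frac{1-\rho\mu}{1-\mu}\big)\le\rho x_v$, as $\rho\ge2$. □

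## 5 Finding Permanent Dominating Set for Snapshots of Bounded Gap

In this section we show that hereditary gap below $k/2$ forces $(k,\Delta)$-thinness for some $\Delta$. From a system that is not thin, we first extract a well-spread random constraint. We then give its nodes random fractional values and show that they cannot be rounded with loss much below $k/2$. Put $W=8k^3$.

**Lemma 6.** *For all $k\ge2$ and $L\ge1$ there is $\Delta$ with the following property. If $H$ is not $(k,\Delta)$-thin, there are a set $U$, disjoint sets $V_1,\dots,V_k\subseteq U$, positive weights $w$ on $\bigcup_i V_i$ of total at most $W$, and a random tuple $(v_1,\dots,v_k)\in V_1\times\dots\times V_k$ with $\{v_1,\dots,v_k\}\in H|_U$, such that:*

*(a) $0<\Pr[v_i=v]\le w_v$ for $v\in V_i$;*

*(b) $\Pr[v_i=u,\ v_j=v]\le w_v/L$ for $i\ne j$, $u\in V_i$ and $v\in V_j$;*

*(c) $w_{v_i}\ge Lw_{v_{i+1}}$ always, for $i<k$.*

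*Proof.* Let $p_i=L^{i-k}/k$, $p=\prod_ip_i$ and $\Delta=kL/p$. Take $U$, $y$ and node weights $w^0$ violating Definition 3. Write $d(u)=\sum_{T\ni u}y_T$.

While some $u$ has $0<d(u)\le\Delta w^0_u$, set $y_T=0$ for all $T\ni u$. This removes weight at most $\Delta w^0(U)$, so some weight remains. Ignore sets of weight zero and nodes of degree zero, and rescale so that $\sum_Ty_T=1$. Then

$$\sum_ud(u)=k,\qquad y(u,v)\le d(u)/\Delta\quad(u\ne v).$$

Order each $T$ by non-increasing $d$. Independently put each node in $V_i$ with probability $p_i$, and in no part with the remaining probability. Call $T$ *aligned* if its $i$th node is in $V_i$ for all $i$. Give aligned sets weight $y'_T=y_T/p$, and other sets weight 0. For $v\in V_i$ put $w_v=4kd(v)/p_i$. The expected total of $w$ is $4k^3$.

Condition on $T$ being aligned, and let $v$ be its $i$th node. Sets meeting $T$ only in $v$ contribute at most $d(v)/p_i$ to the expected $y'$-degree of $v$. The other sets contribute at most $kd(v)/(\Delta p)\le d(v)/p_i$. By Markov's inequality, this degree exceeds $w_v$ with probability at most $1/(2k)$.

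Discard every aligned set containing a node $v$ whose $y'$-degree exceeds $w_v$. The remaining weight $Y$ has expectation at least $1/2$. Hence some outcome has $Y>0$ and $\sum_vw_v\le WY$. Fix it, divide $y'$ and $w$ by $Y$, and draw the tuple from the remaining sets according to $y'$. Remove from the parts all nodes that never occur.

Property (a) holds by the discarding. Property (b) follows from $y(u,v)/p\le d(v)/(kL)$. Property (c) follows from the ordering and $p_{i+1}=Lp_i$. □

We write $\langle\cdot\rangle$ for the average over this tuple, and $\mathbb E$ for expectation over other random choices.

**Lemma 7.** *Fix $i$, and let $Z$ be either a constant or $v_j$ for some $j>i$. Let $\sigma_v$, $v\in V_i$, be independent uniform signs. Then*

$$\mathbb E\sup\Big\langle\sigma_{v_i}\,\varphi(Z)\prod_{l<i}g_l(v_l)\Big\rangle\le\eta:=(10W)^{1/2}L^{-1/4},$$

*where the supremum is over all functions $\varphi,g_1,\dots,g_{i-1}$ with values in $[0,1]$.*

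*Proof.* By multilinearity, we may take each $g_l$ to have values in $\{0,1\}$. Let $(v_l)$ and $(v'_l)$ be copies of the tuple that share $Z$ and are independent given $Z$. Let $F$ and $F'$ be the corresponding products of the $g_l$. By Cauchy–Schwarz, the square of the average in the statement is at most

$$Q=\langle\sigma_{v_i}\sigma_{v'_i}FF'\rangle .$$

The event $v_i=v'_i$ has probability at most $\sum_z\max_u\Pr[v_i=u,Z=z]\le W/L$. For $Z=v_j$ this is (b). For constant $Z$, sum (b) over another coordinate.

For each integer $s$, let $Q_s$ be the contribution to $Q$ of the event that $v_i\ne v'_i$ and $\min(w_{v_i},w_{v'_i})\in(2^{s-1},2^s]$. Define

$$B_s=\{v\in V_i:2^{s-1}<w_v\le2^s\},\qquad A_s=\Big\{u\in\bigcup_{l<i}V_l:w_u>L2^{s-1}\Big\}.$$

By (c), $Q_s$ depends on the $g_l$ only through their values on $A_s$. There are $2^{|A_s|}$ choices of these values.

Fix one choice and condition on the signs outside $B_s$. Then $Q_s$ has mean zero. By (a), flipping one sign in $B_s$ changes it by at most $4\cdot2^s$. The bounded differences inequality [4] gives $\mathbb Ee^{\lambda Q_s}\le\exp(2\lambda^24^s|B_s|)$. Therefore

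$$\mathbb E\max_gQ_s\le\inf_{\lambda>0}\frac{|A_s|\ln2+2\lambda^24^s|B_s|}{\lambda}\le3\cdot2^s\sqrt{|A_s||B_s|}.$$

We have $\sum_s2^s|B_s|\le2W$ and $\sum_s2^s|A_s|\le4W/L$. By Cauchy–Schwarz,

$$\mathbb E\max_gQ\le W/L+3\sqrt8\,W/\sqrt L\le\eta^2 .$$

Jensen's inequality finishes the proof. □

**Theorem 4.** *For every $\rho\ge1$ and integer $k>2\rho$, there is $\Delta$ such that every system of hereditary gap at most $\rho$ is $(k,\Delta)$-thin.*

*Proof.* Choose an integer $q\ge2$, and then $L$, so large that

$$\frac{k(q-1)}{2q\rho}>1+2k(k+1)q^k\eta. \tag{3}$$

Take $\Delta$ from Lemma 6. Suppose that $\rho(H)\le\rho$ but $H$ is not $(k,\Delta)$-thin, and take the tuple of that lemma.

***Step 1: A random fractional cover.*** Put $\gamma=1/(q\rho)$. Give each $v\in\bigcup_i V_i$ an independent uniform *type* $m_v\in\{0,\dots,q-1\}$. Set $x_v=\gamma m_v\in[0,1]$, and $x_v=0$ elsewhere. By (1), the members $S$ of $H|_U$ with $x(S)\ge1$ have a random cover $D$ with $\Pr[v\in D\mid x]\le m_v/q$. In particular, $D$ has no node of type 0. Let $\beta_i=\langle\mathbf 1[v_i\notin D,\ m_{v_i}>0]\rangle$. Then

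$$\mathbb E\beta_i\ge\frac1q\sum_{m=1}^{q-1}\Big(1-\frac mq\Big)=\frac{q-1}{2q}. \tag{4}$$

***Step 2: A potential.*** Fix $x$ and $D$. We reweight the tuple one coordinate at a time, favouring nodes outside $D$ with large $x$. Test functions $\varphi_j$ charge for any mass lost on later coordinates.

Let $g_l:V_l\to[0,q]$ vanish on $D$, and let $\varphi_j:V_j\to[0,1]$. Write

$$F_i=\prod_{l\le i}g_l(v_l),\qquad X_i=\sum_{l\le i}x_{v_l},\qquad Y_i=\sum_{j>i}\varphi_j(v_j),$$

$$\Phi_i=\max_{g_1,\dots,g_i}\ \min_{\varphi_{i+1},\dots,\varphi_k}\big\langle F_i(X_i+Y_i-1)-Y_i\big\rangle .$$

Then $\Phi_0=-1$. Also $\Phi_k\le0$, because a tuple that avoids $D$ has $X_k<1$.

***Step 3: The gain from one coordinate.*** Fix $g_1,\dots,g_{i-1}$ attaining $\Phi_{i-1}$. The objective of $\Phi_i$ is affine in $g_i$ and affine in $(\varphi_j)_{j>i}$, and both range over compact convex sets. By the minimax theorem, we may choose $g_i$ after the $\varphi_j$ are given. For $v\in V_i$ define

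$$h(v)=\langle F_{i-1}\mid v_i=v\rangle,\qquad a(v)=\langle F_{i-1}(1-X_{i-1}-Y_i)\mid v_i=v\rangle,$$

$$\theta(v)=a(v)+(1-h(v))^+ .$$

Using $\varphi_i=\mathbf 1[h<1]$ in the definition of $\Phi_{i-1}$ gives

$$\Phi_{i-1}\le-\langle\theta(v_i)\rangle-\langle Y_i\rangle .$$

The objective of $\Phi_i$ equals $\langle g_i(v_i)(h(v_i)x_{v_i}-a(v_i))\rangle-\langle Y_i\rangle$. Since $x_v\in[0,1]$, we have $h(v)x_v-a(v)\ge x_v-\theta(v)$. Choose $g_i(v)=q$ if $v\notin D$ and $x_v>\theta(v)$, and $g_i(v)=0$ otherwise. The objective is then at least

$$\Phi_{i-1}+\big\langle\theta(v_i)+q\,\mathbf 1[v_i\notin D]\,(x_{v_i}-\theta(v_i))^+\big\rangle. \tag{5}$$

Define the 1-Lipschitz functions

$$\psi_0(r)=(-r)^+,\qquad\psi_m(r)=\min\{0,(\gamma m-r)^+-\gamma\}\quad(1\le m<q).$$

For every real $r$,

$$\mathbf 1[v\notin D]\,(x_v-r)^+\ge\gamma\,\mathbf 1[v\notin D,\ m_v>0]+\psi_{m_v}(r),\qquad r+\sum_{m=0}^{q-1}\psi_m(r)\ge0. \tag{6}$$

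The first inequality is immediate for $m_v>0$. For $m_v=0$ it holds because $v\notin D$. The second is an equality for $r\le0$. For $r>0$ it holds because $-\psi_m(r)$ is the length of $[\gamma(m-1),\gamma m]\cap[0,r]$ when $m\ge1$.

Let $\Theta$ be the set of all functions $\theta$ that arise above from arbitrary $\varphi_j$ and arbitrary $g_l:V_l\to[0,q]$, *whether or not they vanish on $D$*. Put

$$\varepsilon_i=\sup_{\theta\in\Theta}\Big\langle\sum_{m=0}^{q-1}\psi_m(\theta(v_i))-q\,\psi_{m_{v_i}}(\theta(v_i))\Big\rangle .$$

Since $q\gamma=1/\rho$, (5) and (6) give

$$\Phi_i\ge\Phi_{i-1}+\beta_i/\rho-\varepsilon_i. \tag{7}$$

***Step 4: The error is small.*** The set $\Theta$ depends only on the types in $V_1,\dots,V_{i-1}$, and not on $D$. Condition on those types. For a bounded class $\mathcal F$ of functions on $V_i$, let

$$\mathcal R(\mathcal F)=\mathbb E_\sigma\sup_{\xi\in\mathcal F}\langle\sigma_{v_i}\xi(v_i)\rangle .$$

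We use two standard facts [4, Chap. 11]. *Symmetrization:* the expected supremum of a family of sums of independent terms, each term centred at its mean, is at most twice the expected supremum of the uncentred sums with independent random signs on the terms. *Contraction:* applying a fixed 1-Lipschitz function at each coordinate does not increase $\mathcal R$.

For each $\theta$, the expression in $\varepsilon_i$ is a centred sum of independent terms, one for each $v\in V_i$. The two facts give $\mathbb E\varepsilon_i\le2q\mathcal R(\Theta)$. By subadditivity and contraction again, $\mathcal R(\Theta)\le\mathcal R(\{a\})+\mathcal R(\{h\})$, where the braces denote the classes of all possible $a$ and $h$.

Expanding $1-X_{i-1}-Y_i$ writes $a$ as a signed sum of $k$ terms. After division by $q^{i-1}$, each of these terms, and also $h$, gives an average of the form in Lemma 7. Here a factor $x_{v_l}$ is absorbed into $g_l$, and the sign does not matter because $\sigma$ is symmetric. Hence

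$$\mathbb E\varepsilon_i\le2(k+1)q^k\eta .$$

Finally, sum (7) over $i$, take expectations, and use (4):

$$1\ge\mathbb E[\Phi_k-\Phi_0]\ge\frac{k(q-1)}{2q\rho}-2k(k+1)q^k\eta .$$

This contradicts (3). □

**Theorem 5.** *For every fixed $\rho\ge1$, as $\tau\to\infty$,*

$$\Gamma(\rho,\tau)=\lfloor2\rho\rfloor\ln\tau\pm O(\ln\ln\tau).$$

*If all snapshots have hereditary gap at most $\rho$, the output of RoundPDS has expected cost at most $(\lfloor2\rho\rfloor\ln\tau+O(\ln\ln\tau))\,LP(G)$. The hidden constants depend only on $\rho$.*

*Proof.* Let $f=\lfloor2\rho\rfloor\ge2$. Since $f/2\le\rho$, Theorem 1 gives the lower bound. Since $f+1>2\rho$, Theorem 4 makes every $H_t$ $(f+1,\Delta)$-thin, with $\Delta$ depending only on $\rho$. Theorem 3 gives the upper bound. □

The analysis of the sampling loop in Theorem 3 applies to arbitrary systems $H_1,\dots,H_\tau$. So the same upper bound holds for the integrality gap of any union of $\tau$ systems of hereditary gap at most $\rho$. Totally unimodular $0/1$ matrices have hereditary gap 1, which gives the example in the introduction.

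## 6 Conclusion

For every fixed hereditary gap $\rho$ of the snapshots, we have determined the worst-case integrality gap of permanent domination up to an additive $O(\ln\ln\tau)$. Its leading term is $\lfloor2\rho\rfloor\ln\tau$, and repeated randomized rounding attains it. We have not determined the second-order term, or the behaviour when $\rho$ grows with $\tau$. It also remains open whether a polynomial-time algorithm can beat the constant $\lfloor2\rho\rfloor$ when measured against $OPT(G)$ instead of $LP(G)$.
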